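# Market Learning with Competitive Prices Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which signal structures make competitive bid and ask prices reveal the value of an asset from every full-support prior? We show that in the Glosten–Milgrom model this question has no algorithmic answer. There are a fixed finite set of values, a fixed finite set of signals and a fixed share of noise traders for which it is undecidable, given the signal probabilities as algebraic numbers, whether the market learns. Hence no finite combination of polynomial conditions with rational coefficients characterizes learning, even with quantifiers over beliefs. In particular, the absence of full-support cascade beliefs, proposed as a characterization by Xu (2022), is not sufficient. The hard instances are degenerate: for finite signal structures in general position, learning is equivalent to a convex separation property. If informed traders also have smoothly distributed private values, then in general position a failure of separation prevents learning on an open set of priors.

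## 1 Introduction

Traders with private signals arrive one at a time, and competitive market makers revise their quotes after each order. Prices adjust, so one expects private information to keep flowing into the market until the value is known. Avery and Zemsky (1998) obtain this conclusion from an assumption that mixes signals and beliefs. Xu (2022) asks for a testable condition on the signal structure alone that is necessary and sufficient for learning from every full-support prior.

This paper shows that no such test exists, even with finitely many states and signals. From any Turing machine we compute a signal structure, with algebraic entries, on fixed state and signal spaces. If the machine halts, the market learns from every full-support prior. If it does not halt, then from one computable full-support prior, with probability at least 0.99, the quotes converge to 1/2 while the value is 0, 1 or 2. The traders are the usual ones: each compares a conditional expectation with two quotes.

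The mechanism is economic. The quotes decide which signals lead to a trade, and so decide which question the order flow answers. Suppose that, conditional on the likely states, no signal changes the expected value. Then the question is chosen by the unlikely states, however small their probability. Each answer reorders those states, and the new order selects the next question. The market escapes only if it eventually asks about the likely states. We show that this sequence of questions can carry out an arbitrary computation, despite the noise in every order.

The results can be summarized as follows:

$$\text{Separation}\ \Longrightarrow\ \underset{\text{(undecidable)}}{\text{Market learning}}\ \Longrightarrow\ \text{AZC}.$$

*Separation* means that, at every threshold, no mixture of lower states has the same signal distribution as a mixture of higher states. *AZC*, the Avery and Zemsky Condition as formulated by Xu, means that no full-support belief is a cascade. Both arrows are equivalences in general position (Proposition 1). Neither can be reversed in general, and no decidable condition can replace the middle term (Theorem 1). With smooth private values, and again in general position, separation is needed even for learning from a dense set of priors (Theorem 2).

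Section 2 reviews related work and Section 3 sets up the model. Section 4 compares the learning conditions. Section 5 proves undecidability, and Section 6 discusses its scope and adds private values. Most proofs are in the Appendix.

## 2 Literature Review

Informational cascades were introduced by Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992). For models without prices, Smith and Sørensen (2000) and Kartik, Lee, Liu and Rappoport (2024) give conditions for learning. Chen (2026) shows that with several states learning can depend on the full-support prior, so that finding the cascade beliefs and deciding whether they are reached are different problems. In our markets the first problem is linear algebra and the second is undecidable.

The trading model comes from Glosten and Milgrom (1985), Avery and Zemsky (1998) and Park and Sabourian (2011). The closest paper is Xu (2022), whose model and definition of learning we use. Its February 2022 version states that AZC is necessary and sufficient for learning, and that pairwise informativeness is sufficient with three states. Corollary 1 and Example 1 show that both sufficiency statements need correction. Our separation property is a relative of the conditions that Ostrovsky (2012) and Siga and Mihm (2021) obtain in other market models. Theorem 2 is a market form of the confounded learning of Smith and Sørensen (2000). Cipriani and Guarino (2008) obtain cascades from private gains from trade when traders come to ignore their signals.

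Hązła, Jadbabaie, Mossel and Rahimian (2021) prove that Bayesian decisions in networks are hard to compute. Here each decision is easy, and the difficulty lies in the long-run outcome. Undecidability is known for replicator dynamics (Andrade, Frongillo and Piliouras, 2022), for constrained random walks (Gamarnik, 2002), and for fluid Skorokhod problems with a given initial state (Gamarnik and Katz, 2010). The last paper points to two obstacles that also arise here: handling all initial states, and controlling a random trajectory forever. Svozil (2026) and Weinberger (2026) obtain undecidability in finance by letting strategies, price generators or order routers run programs. We choose only the distribution of a conditionally i.i.d. signal.

Our proof borrows three devices: the recursion of Hooper (1966), the affine coding of machines of Moore (1990), and the alternating registers of Branicky (1995). Blondel, Bournez, Koiran and Tsitsiklis (2001) used Hooper's theorem to treat all initial states of a deterministic system. We prove the versions we need.

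## 3 Model

### 3.1 Basics

**Prior Belief.** The value $\omega$ is drawn from a finite set $\Omega\subset\mathbb R$, $|\Omega|\ge2$, according to a common full-support prior $\mu_0$.

**Signal Structure.** One agent arrives at each date $t=0,1,\dots$. With probability $\eta\in(0,1)$ she is a noise agent. Otherwise she is informed and privately observes a signal from a finite set $\mathbb S$. Its distribution in state $\omega$ is $f_\omega$, with $f_\omega(s)>0$ for all $s$. Types and signals are independent given the state.

**Decision Making.** The actions are buy, sell and no trade. A noise agent picks one uniformly. An informed agent buys if her expected value is strictly above the ask, sells if it is strictly below the bid, and otherwise does not trade. Only actions are public.

**Price Setting.** Let $\mu$ be the public belief, $p=E_\mu[\omega]$ and $\kappa=\eta/(3(1-\eta))$. Zero profit requires the ask $a$ and the bid $b$ to satisfy

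$$\kappa(a-p)=\sum_s\Big(\sum_\omega\mu(\omega)(\omega-a)f_\omega(s)\Big)^+,\qquad \kappa(p-b)=\sum_s\Big(\sum_\omega\mu(\omega)(b-\omega)f_\omega(s)\Big)^+.\tag{1}$$

By monotonicity each equation has a unique solution. The solutions are the expected values given a buy and given a sale.

### 3.2 Model Inference

If informed agents take an action exactly on the signal set $A$, its probability in state $\omega$ is $\frac\eta3(1+f_\omega(A)/\kappa)$. The public belief $\mu_t$ follows Bayes' rule and keeps full support. Put

$$\delta_\mu=\sum_\omega\mu(\omega)(\omega-p)f_\omega,\qquad f_\mu=\sum_\omega\mu(\omega)f_\omega .$$

Then $E_\mu[\omega|s]-p=\delta_\mu(s)/f_\mu(s)$. We call $\mu$ a *cascade belief* if $\delta_\mu=0$.

**Lemma 1.** *Almost surely, $\mu_t$ converges to a cascade belief $\mu_\infty$ that gives positive weight to the true state, and both quotes converge to its mean.*

## 4 Conditions for Market Learning

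**Definition 1.** The market *learns from $\mu_0$* if the public probability of the true state tends to 1 in probability. It *gets learning* if it learns from every full-support prior.

By Lemma 1, the market learns from $\mu_0$ exactly when $\mu_\infty$ is almost surely a point mass.

### 4.1 Pairwise Informativeness and AZC

**Definition 2.** A signal structure is *pairwise informative* (PI) if the $f_\omega$ are distinct. It satisfies *AZC* if no full-support belief is a cascade belief.

This is Xu's Definition 3, read as in the necessity proof given there. Xu also suggests a stronger variant, which allows no cascade beliefs except point masses. That variant has a geometric form.

### 4.2 Separation

**Definition 3.** A signal structure is *separated* if, for every real $c\notin\Omega$, the convex hulls of $\{f_\omega:\omega<c\}$ and $\{f_\omega:\omega>c\}$ are disjoint. It is in *general position* if any $r$ of the $f_\omega$ are linearly independent, where $r$ is the rank of the whole family.

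Separation can be checked by linear programming. Almost every signal structure is in general position.

**Proposition 1.** *Separation holds if and only if every cascade belief is a point mass. Separation implies market learning, and market learning implies AZC. In general position the three properties are equivalent. If $|\Omega|\le3$, market learning is equivalent to separation.*

**Example 1.** Let $\Omega=\{0,1,2\}$, and let a binary signal be high with probabilities $1/2$, $1/4$ and $3/4$. PI holds, but $f_1+f_2=2f_0$. The belief $\nu^*=(0.6,0.3,0.1)$ has mean $1/2$, and $\delta_{\nu^*}=0.15(f_1+f_2-2f_0)=0$. A market that starts at $\nu^*$ never learns anything.

## 5 Main Results

We embed three states related as in Example 1 in a larger market. We first turn a Turing machine into a switching rule that tolerates errors. We then build a market whose unlikely states execute the rule. That market asks about the three original states only when the rule stops.

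### 5.1 From Machines to Switching Rules

A *stack machine* has $d$ stacks over a finite alphabet. A configuration is a $d$-tuple of finite or infinite words. There are finitely many instructions $u\to v$, where $u$ and $v$ are $d$-tuples of finite words. An instruction applies when the stacks begin with the words of $u$, and it replaces these prefixes by the words of $v$. At most one instruction applies to any configuration, and the machine halts when none does. A configuration is *immortal* if the machine never halts from it.

Throughout, $\mathsf M$ is a Turing machine started on a blank tape.

**Lemma 2.** *From $\mathsf M$ one can compute a stack machine and a configuration $w_0$ of finite words with the following properties. If $\mathsf M$ halts, no configuration is immortal. Otherwise $w_0$ is immortal. The numbers of stacks and instructions do not depend on $\mathsf M$.*

A *switching rule* consists of nonzero integer linear forms $\ell_1,\dots,\ell_m$ on $\mathbb R^D$ and a label for each chamber. A *chamber* is a nonempty set obtained by prescribing a strict sign for every form. Its label is either "stop" or a velocity in $\mathbb Z^D$.

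A *$C$-run* from $y_0$ proceeds as follows. At step $i=0,1,\dots$ it selects any chamber at sup-distance less than $C(i+1)^{2/3}$ from $y_i$. If that is a stop chamber, the run ends. Otherwise $y_{i+1}$ is $y_i$ plus the chamber's velocity. We take $C$ to be a positive integer.

**Lemma 3.** *From $\mathsf M$ one can compute a switching rule, with at least one stop chamber and with $m$ independent of $\mathsf M$, such that:*

*(a) If $\mathsf M$ halts, there is no infinite $C$-run, for any $C$ and $y_0$.*

*(b) Given $C$, one can compute $y_0\in\mathbb Z^D$ such that, if $\mathsf M$ does not halt, no $C$-run from $y_0$ selects a stop chamber.*

Part (a) will handle all priors at once. Part (b) will handle the randomness of the order flow.

### 5.2 From Switching Rules to Markets

Let $n=2^m$, and list all the chambers as $\Gamma^1,\dots,\Gamma^n$, with repetitions if necessary. Let $\sigma^k_h$ be the sign of $\ell_h$ on $\Gamma^k$. Let $v_k$ be the velocity of $\Gamma^k$, with $v_k=0$ for stop chambers. Put $L_k=\sum_h\sigma_h^k\ell_h$.

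The states are the *core* $\{0,1,2\}$ and the *decoys* $\omega_j=3+j/n$ for $1\le j\le n$. The signals are $s_B,s_S,s_N,s_1,\dots,s_n$. Let $\mathbf 1_{\rm stop}$ indicate those $s_k$ for which $\Gamma^k$ is a stop chamber, and let $(\chi_0,\chi_1,\chi_2)=(0,-1,1)$. For $s\ne s_N$ set

$$f_\omega(s)=\kappa\big(1+\eta^2\chi_\omega\mathbf 1_{\rm stop}(s)\big)\quad(\omega=0,1,2),\qquad f_{\omega_j}(s)=\kappa\big(1+\eta g_j(s)\big).$$

The signal $s_N$ takes the remaining probability. The numbers $g_j(s)$ will be close to these targets:

| signal | $s_B$ | $s_S$ | $s_j$ | $s_k$, $k\ne j$ |
|---|---|---|---|---|
| target for $g_j$ | $2$ | $-14$ | $2$ | $-6$ |

In trading *pattern 0*, informed agents buy only on $s_B$ and sell only on $s_S$. In *pattern $k\ge1$* they also buy on $s_k$. We call it a *stop pattern* if $\Gamma^k$ is a stop chamber. The three core states give different action distributions under a stop pattern, and the same distribution under every other pattern.

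Let $D_{kj}$ be the expectation, in state 0 and under pattern $k$, of $\log\big(P(\text{action}\mid0)/P(\text{action}\mid\omega_j)\big)$.

**Lemma 4.** *There is a rational $\eta\le10^{-4}/n$, depending only on $n$, for which one can compute a rational $\rho>1$ and algebraic numbers $g_j(s)$ within $0.01$ of their targets such that:*

*(i) the numbers $g_j(s_S)$ are distinct;*

*(ii) neither $D_{0j}$ nor $D_{kj}+L_j(v_k)\log\rho$, for $k\ge1$, depends on $j$;*

*(iii) up to scale, $f_1+f_2-2f_0=0$ is the only linear relation among the signal distributions.*

Fix this signal structure. By (iii) it satisfies PI. If $\mu$ is a cascade belief other than a point mass, then $(\mu(\omega)(\omega-p))_\omega$ is a nonzero multiple of $(-2,1,1,0,\dots,0)$. This forces $0<p<1$. Hence

$$\text{every cascade belief is a point mass or has support exactly }\{0,1,2\}.\tag{2}$$

So AZC holds. Separation fails, because $\nu^*$ is a cascade belief.

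Write $\lambda_j=\mu(\omega_j)/\mu(\{0,1,2\})$ for the odds of decoy $j$. The next lemma says that a leading decoy chooses the pattern.

**Lemma 5.** *Suppose $\mu$ has full support, its conditional on the core is a cascade belief, and $\sum_j\lambda_j\le0.01$. Then informed agents follow one of the patterns $0,\dots,n$. If they follow pattern $k\ge1$, then $\lambda_j\le2\lambda_k$ for all $j$. If $\lambda_k\ge20\sum_{j\ne k}\lambda_j$, they follow pattern $k$.*

Start from a prior as in Lemma 5. Let $\tau$ be the first date at which $\sum_j\lambda_j>0.01$ or a stop pattern is used. Through date $\tau$ the conditional belief on the core does not change. Call a date $t\le\tau$ *active* if $\sum_j\lambda_j\le0.01$ and the pattern is not 0. Let $k_0,k_1,\dots$ be the patterns at the successive active dates.

**Lemma 6.** *Let the prior be as in Lemma 5 and let the true state be in the core. Suppose the initial values of $\log\lambda_j-L_j(y_0)\log\rho$ differ across $j$ by at most $\Delta$. For each $\varepsilon>0$ there is $C$ such that, with probability at least $1-\varepsilon$, the chambers $\Gamma^{k_0},\Gamma^{k_1},\dots$ are successive selections of a $C$-run from $y_0$, and are infinitely many if $\tau=\infty$. The constant $C$ is computable from the construction, $\Delta$ and $\varepsilon$, and does not depend on $y_0$.*

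### 5.3 Undecidability

**Theorem 1.** *There are a finite set $\Omega\subset\mathbb Q$, a finite set $\mathbb S$, a rational $\eta\in(0,1)$ and an algorithm with the following property. Given a Turing machine $\mathsf M$, the algorithm outputs a rational full-support prior $\mu^{\mathsf M}$ and a signal structure with positive algebraic entries. The structure satisfies PI and AZC and is not separated. Moreover:*

*(a) If $\mathsf M$ halts, the market learns from every full-support prior.*

*(b) If $\mathsf M$ does not halt, then from $\mu^{\mathsf M}$, with probability at least $0.99$, both quotes converge to $1/2$ and the value lies in $\{0,1,2\}$.*

*Proof.* Use the market of Section 5.2. Since $n$ does not depend on $\mathsf M$, neither do $\Omega$, $\mathbb S$ and $\eta$.

(a) Suppose learning fails from some full-support prior. By Lemma 1 and (2), with positive probability $\mu_\infty$ is a cascade belief with support $\{0,1,2\}$ and the true state is in the core.

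Call a date *revealing* if its action distribution differs across core states. There are finitely many ways to assign actions to signals. So at each revealing date, with probability at least $\eta/3$, some log odds ratio between core states moves by at least a fixed positive amount. On the event above these ratios converge. By the conditional Borel–Cantelli lemma, almost surely on that event only finitely many dates are revealing. After the last one, the conditional belief on the core is constant and therefore equals $\mu_\infty$. Also $\sum_j\lambda_j\to0$.

There are countably many finite histories. Hence there are a core state and a history such that the resulting belief is as in Lemma 5 and, with positive probability in that state, no revealing date follows and $\sum_j\lambda_j$ stays at most $0.01$. Take that belief as the prior. Stop patterns are revealing, so $P(\tau=\infty)>0$. Apply Lemma 6 with $y_0=0$, a large enough $\Delta$ and $\varepsilon<P(\tau=\infty)$. It gives an infinite $C$-run, contrary to Lemma 3(a).

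(b) Take $C$ from Lemma 6 with $\Delta=0$ and $\varepsilon=10^{-3}$, and then $y_0$ from Lemma 3(b). Let $\mu^{\mathsf M}$ have conditional $\nu^*$ on the core, with odds $\lambda_j$ proportional to $\rho^{L_j(y_0)}$ and summing to $10^{-5}$.

Condition on the true state being in the core, which has probability above $1-10^{-5}$. The sum $\sum_j\lambda_j$, stopped at $\tau$, is a nonnegative martingale. It therefore exceeds $0.01$ with probability at most $10^{-3}$. By Lemmas 6 and 3(b), a stop pattern triggers $\tau$ with probability at most $10^{-3}$. If $\tau=\infty$, the conditional belief on the core is always $\nu^*$, so (2) gives $\mu_\infty=\nu^*$. By Lemma 1 both quotes tend to $1/2$. ∎

**Corollary 1.** *For these $\Omega$, $\mathbb S$ and $\eta$, and signal structures with algebraic entries:*

1. *No algorithm decides whether the market gets learning, or whether it learns from a given rational prior.*
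2. *No first-order formula over the reals with rational coefficients characterizes market learning in terms of the numbers $f_\omega(s)$.*
3. *PI and AZC together are not sufficient for market learning, and separation is not necessary.*

*Proof.* Part 1 follows because halting is undecidable (Turing, 1936). Part 2 follows because the truth of such a formula at an algebraic point is decidable (Tarski, 1951). For part 3, apply the theorem to one machine that does not halt and one that does. ∎

## 6 Discussion and Extension

### 6.1 Scope of the Impossibility

Part 2 of Corollary 1 covers every condition built from finitely many rational polynomial inequalities and quantifiers over beliefs, prices or mixtures. PI, AZC, separation and the monotone likelihood ratio property all have this form.

The failure in Theorem 1(b) is not a cascade at any finite date. Informed agents are willing to buy and to sell at every date, and the action distribution always depends on the state. The market spends all this information on states that it has almost ruled out.

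The theorem concerns exact characterizations. Its signal structures are not in general position, its prior is specially chosen, its state space is very large and its $\eta$ is small. We have not proved undecidability for rational signal probabilities or for every $\eta$.

### 6.2 Private Values

The failures of learning above start from special priors. That restriction disappears when informed agents also have idiosyncratic reasons to trade, as they do in Glosten and Milgrom (1985).

Suppose each informed agent adds an independent private value to her expectation before comparing it with the quotes. Its distribution function $G$ has a bounded Lipschitz density, with $G'(0)>0$. Its dispersion may be arbitrarily small. After each history the market makers may post any zero-profit quotes.

**Theorem 2.** *In the model with private values:*

*(a) If the signal structure is separated, the market gets learning.*

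*(b) If it is in general position and not separated, there is a nonempty open set of priors from each of which, with probability at least $0.99$, the public belief converges to a full-support belief.*

With private values, the information in an order is proportional to $\delta_\mu$. Near a suitable cascade belief, $\delta_\mu$ is multiplied at each date by random factors of mean one, and it shrinks geometrically. The market then receives only a finite amount of information.

## 7 Conclusion

For finite signal structures in general position, competitive prices reveal the value from every full-support prior exactly when lower and higher states are separated at every threshold. For arbitrary finite signal structures there is no algorithmic test, because states of vanishing probability can steer the order flow through any computation. The exact problem is solved by separation with at most three states and is undecidable for some fixed number of states. Where the change occurs remains open.

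## Appendix: Omitted Proofs

**Proof for Lemma 1.** The bounded martingale $\mu_t$ converges to the conditional law $\mu_\infty$ of the state given all actions. That law almost surely gives positive weight to the true state.

The mean $p_t$ is a bounded martingale, so $\sum_tE(p_{t+1}-p_t)^2<\infty$. A buy has conditional probability at least $\eta/3$ and makes $p_{t+1}$ equal to the ask $a_t$. Hence $a_t-p_t\to0$ almost surely, and likewise for the bid. Passing to the limit in (1) gives $\sum_s\delta_{\mu_\infty}(s)^+=0$. The coordinates of $\delta_{\mu_\infty}$ sum to zero, so they all vanish. ∎

**Proof for Proposition 1.** A *relation* is a vector $x$ with $\sum_\omega x_\omega f_\omega=0$. Its coordinates sum to zero. Separation therefore fails exactly when there are a nonzero relation $x$ and $c\notin\Omega$ with $x_\omega(\omega-c)\ge0$ for all $\omega$. In that case

$$\mu(\omega)\propto x_\omega/(\omega-c)\tag{3}$$

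is a cascade belief with mean $c$, and it is not a point mass. Conversely, such a cascade belief gives the relation $x_\omega=\mu(\omega)(\omega-p)$, which has the required signs for some $c$ near $p$. This proves the first claim.

By Lemma 1, separation implies learning. A full-support cascade prior never moves, so learning implies AZC.

Now assume general position and suppose separation fails at $c$. Choose a nonzero relation $x^0$ with the required signs and with minimal support $J$. Every relation supported in $J$ is a multiple of $x^0$. Otherwise we could add a multiple of it to $x^0$ until a coordinate first vanished. By general position, $|J|=r+1$ and the $f_\omega$ with $\omega\in J$ span the whole family.

There is thus a relation equal to $\omega-c$ outside $J$. Adding a small positive multiple of it to $x^0$ gives relations $x$, arbitrarily close to $x^0$, with $x_\omega(\omega-c)>0$ for all $\omega$. Then (3) has full support and AZC fails.

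Finally let $|\Omega|\le3$. Learning requires PI, since the odds between states with equal signal distributions never move. Under PI a nonzero relation involves at least three states. So any cascade belief other than a point mass has full support, which learning excludes. ∎

**Proof for Lemma 2.** We give a program whose elementary operations are prefix replacements. An impossible operation, or a missing or inappropriate letter, halts the machine.

One stack holds the finite control. Two stacks hold a tape over $\{0,\#\}$, the *ruler*, with an end symbol standing for an infinite tail of zeros. The head sits between two cells and faces one way. There are also a call stack, a log, and work stacks for a fixed universal Turing machine. We use four operations on the last two:

- *Open* pushes a separator on each work stack, followed by the initial configuration that simulates $\mathsf M$.
- *Step* performs one step of the universal machine, treating separators as blank tails, and records the replacement used on the log. It is impossible in the halting state.
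- *Undo* and *Close* are the inverses of Step and Open.

Only the words used by Open and Close depend on $\mathsf M$.

Let Walk(op) abbreviate the loop: while the cell ahead is 0, move over it, perform op, and call Test. The procedure Test is:

1. Unless the two cells ahead are $00$, return.
2. Write $\#$ in both and move between them. Open.
3. Walk(Step).
4. The two cells ahead are $\#x$. Remember $x$, rewrite them as $0\#$, and move over the new 0. Step.
5. Turn around. Walk(Undo). Turn around.
6. If $x=0$, go to line 3. Otherwise Close, move back over the cell behind while writing 0 in it, and return.

A call saves the calling line and $x$ on the call stack. A return restores them and resumes that loop, in the direction the head currently faces.

The *room* of a call is the number $N\le\infty$ of consecutive zeros ahead when it is made. For $N\ge2$, the $i$-th pass through lines 3–6 widens the gap between the two marks to $i$ cells, simulates the first $i$ steps of the universal machine, and undoes them. This happens for $1\le i<N$. All nested calls have finite room less than $N$. By induction, a call with finite room either halts the machine or returns with the ruler, head, direction and stacks restored.

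Let $w_0$ start Test on an all-zero ruler. If $\mathsf M$ does not halt, no operation ever fails, so $w_0$ is immortal.

Suppose instead that the universal machine halts after $h$ steps, and that some configuration is immortal. Every call made during its run has room at most $h+1$ and returns with everything restored. Delete these calls from the run. What remains is a sequence of walks separated by boundedly many operations, where a loop resumed after a return counts as a new walk. A walk makes a call after its first move, so it has at most $h+2$ moves. There are therefore infinitely many walks.

A line-3 walk with $i$ moves is followed by a walk with at least $i+1$ moves, which crosses the same zeros and the new one. A line-5 walk with $i$ moves is followed either by a line-3 walk with at least $i$ moves, or by a return. In the latter case line 6 has added a zero, so the resumed walk has at least $i+1$ moves. The lengths of the walks are thus unbounded, a contradiction. ∎

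**Proof for Lemma 3.**

*Coding.* Number the letters of the stack machine $1,\dots,g$, and put $Q=2g+1$. The maps $\phi_a(z)=(2a-1+z)/Q$ send $[0,1]$ onto disjoint subintervals. Put $\phi_{a_1\cdots a_l}=\phi_{a_1}\circ\cdots\circ\phi_{a_l}$, and let tuples of words act coordinatewise.

An instruction $u\to v$ has the *box* $\phi_u([0,1]^d)$, on which we set $F=\phi_v\circ\phi_u^{-1}$. Each point of $[0,1]^d$ determines a configuration: in each coordinate, take the longest word, possibly infinite, whose finite prefixes all give intervals containing that coordinate. The boxes are disjoint and compact, and $F$ acts on these configurations as the machine does. So an infinite orbit inside the boxes gives an immortal configuration. Extend $F$ affinely to disjoint neighborhoods of the boxes.

*The rule.* Let $R\ge1$ bound the word lengths in the instructions, and put $\Lambda=16Q^{3R}$. A point is

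$$y=(\theta,c,x^0,x^1)\in\mathbb R\times\mathbb R^2\times\mathbb R^d\times\mathbb R^d,$$

with superscripts read modulo 2. Let $e_r$ be the unit vector at angle $r\pi/2$, and let $c_r=c\cdot e_r$. In *quadrant $r$*, where $c_r,c_{r+1}>0$, put $N_r=c_r+c_{r+1}/\Lambda$ and call $z=x^r/N_r$ the *reading*.

The rule stops if $\theta>|c|_1$ or the reading lies in no box. Otherwise:

- $\theta$ increases by 1, and $c$ moves by $-e_r+\Lambda e_{r+1}$;
- $x^r$ stays fixed;
- each coordinate of $x^{r+1}$ moves by $2\Lambda$ in the direction of the corresponding coordinate of $\Lambda N_rF(z)$.

For each quadrant and box, $N_rF(z)$ is linear in $y$. So all decisions are signs of rational linear forms, which we scale to be integral. Their number depends only on the numbers of stacks and instructions. In a run, each decision is taken at some point near $y_i$, and readings below refer to that point.

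*One phase.* Say that phase $r$ starts with size $U>0$ when $c_r=U$ and $0\le c_{r+1}\le\Lambda$. It ends when $c_r\le0$. Let $E\ge1$ bound the permitted errors over the next $2U$ steps, and suppose $E/U$ is small. Implied constants are computable from the stack machine. As long as the run does not stop, it passes through three stages.

1. While $c_{r+1}\le E$, the selected quadrant is $r-1$ or $r$. In both, $c_{r+1}$ rises by at least 1. This lasts $O(E)$ steps.
2. Then, while $c_r>E$, the selected quadrant is $r$. This lasts $U+O(E)$ steps, and $N_r=U+O(E)$ is constant.
3. Finally $c_{r+1}=\Lambda U+O(E)$, and the selected quadrant is $r$ or $r+1$. In both, $c_r$ falls by between 1 and $\Lambda$. This lasts $O(E)$ steps.

Phase $r+1$ then starts with size $U'=\Lambda U+O(E)$.

Let $z_r$ be the value of $x^r/U$ at the start of phase $r$. During the phase $x^r$ moves by $O(E)$. So the readings in stage 2 equal $z_r+O(E/U)$ and lie in a single box. In that stage, each coordinate of $x^{r+1}$ moves toward that of $\Lambda UF(z_r)$ whenever they are more than $O(E)$ apart.

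Suppose $|x^{r+1}|_\infty\le U$ at the start. The distance to cover is then at most $(\Lambda+1)U+O(E)$, at speed $2\Lambda$. So $x^{r+1}=\Lambda UF(z_r)+O(E)$ from the end of stage 2 to the end of the phase. Thus

$$z_{r+1}=F(z_r)+O(E/U).\tag{4}$$

In any case $|x^r|_\infty\le U+O(E)\le U'$ at the end, so the supposition holds in the next phase.

*Part (a).* An infinite run never stops, so $|c|_1\ge i/2$ at every large step $i$. The errors over the next $O(|c|_1)$ steps are then $o(|c|_1)$. From such a step, the same three stages, some possibly empty, lead to the start of a phase. Phases then follow one another, with $U\to\infty$ and $E/U\to0$.

By (4), $z_{r+1}-F(z_r)\to0$. The distance from $z_r$ to the boxes also tends to 0. A diagonal subsequence of the shifted sequences $(z_{r+i})_{i\ge0}$ therefore converges to an infinite orbit inside the boxes. If $\mathsf M$ halts, this contradicts Lemma 2.

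*Part (b).* Let $w_0,w_1,\dots$ be the run of the stack machine from $w_0$. If $l$ bounds the word lengths in $w_0$, then $l+Rr$ bounds those in $w_r$. For $r=0,1$ put $z_r=\phi_{w_r}(\frac12,\dots,\frac12)$. Start phase 1 at

$$y_0=(0,\ U_1e_1,\ U_1z_0/\Lambda,\ U_1z_1),$$

where $U_1$ is a large integer that clears the denominators.

We show by induction that phase $r$ starts with

$$U_r\ge(\Lambda/2)^{r-1}U_1,\qquad\theta\le U_r/2,\qquad z_r=\phi_{w_r}(\zeta_r),$$

where each coordinate of $\zeta_r$ is within $\frac14(1-2^{1-r})$ of $\frac12$. Since $\theta$ counts steps, we may take $E_r=C(3U_r)^{2/3}$. Since $(\Lambda/2)^{1/3}=2Q^R$,

$$Q^{l+R(r+1)}E_r/U_r\le3C\,Q^{l+2R}\,U_1^{-1/3}\,2^{1-r}.\tag{5}$$

During the phase, a reading taken in quadrant $r-1$, $r$ or $r+1$ is within $O(E_r/U_r)$ of $z_{r-1}$, $z_r$ or $F(z_r)=\phi_{w_{r+1}}(\zeta_r)$, respectively. Each of these points lies in a box, at distance at least $Q^{-l-R(r+1)}/4$ from its boundary. Also $|c|_1-\theta\ge U_r/2-O(E_r)$ throughout the phase. By (5), if $U_1$ exceeds a computable bound independent of $r$, neither stopping test is met.

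For such $U_1$, (4) and (5) give $|\zeta_{r+1}-\zeta_r|_\infty\le2^{-r-2}$. The phase lasts at most $2U_r$ steps, and $U_{r+1}\ge\Lambda U_r/2\ge8U_r$. This completes the induction. ∎

**Proof for Lemma 4.** The $n$ target vectors and $\mathbf 1_{\rm stop}$ are linearly independent. Indeed, suppose a combination with coefficients $c_1,\dots,c_n,c$ vanishes. Coordinate $s_B$ gives $\sum_jc_j=0$. Coordinate $s_k$ then gives $8c_k+c\mathbf 1_{\rm stop}(s_k)=0$. Summing over $k$ gives $c=0$, and so all $c_k=0$. Choose a rational $\zeta\in(0,0.01)$ such that independence survives changes of at most $\zeta$ in the targets, for every nonempty set of stop signals.

Put $w=2$ for pattern 0 and $w=3$ for the other patterns. The probabilities of a buy and a sale are $\frac\eta3(w,2)$ in state 0 and $\frac\eta3(w+\eta x,\,2+\eta z)$ in state $\omega_j$. Here $x$ is the sum of $g_j$ over the buying signals, and $z=g_j(s_S)$. Write $K_w(x,z)$ for the resulting value of $D_{kj}$. Taylor expansion gives, uniformly on compact sets,

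$$6\eta^{-3}K_w(x,z)\longrightarrow x^2/w+z^2/2\qquad(\eta\to0).$$

Choose distinct rationals $z_j$ close to $-14$, and then a small rational $\eta$. We can arrange that $K_2(x,z_j)-K_2(2,-14)$ has opposite strict signs at $x=2\pm\zeta/2$. We can also arrange that $K_3(x,z_j)-K_3(4,-14)$ has opposite strict signs at $4\pm\zeta/2$, and at $-4\pm\zeta/2$. These choices depend only on $n$.

Next compute a rational $\rho>1$ so close to 1 that adding any $L_j(v_k)\log\rho$ preserves the latter signs. By the intermediate value theorem we can solve

$$K_2(x_j,z_j)=K_2(2,-14),\qquad K_3(x_{jk},z_j)=K_3(4,-14)-L_j(v_k)\log\rho,$$

with $x_j$, $x_{jj}$ and $x_{jk}$ for $k\ne j$ within $\zeta/2$ of $2$, $4$ and $-4$, respectively. Set

$$g_j(s_B)=x_j,\qquad g_j(s_S)=z_j,\qquad g_j(s_k)=x_{jk}-x_j.$$

These numbers are within $\zeta$ of their targets, and (i) and (ii) hold.

The action probabilities in state 0 are rational. Exponentiating each equation and raising it to an integer power therefore gives a nontrivial polynomial equation with rational coefficients. So the solutions are algebraic and can be computed by root isolation.

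For (iii), suppose $\sum_\omega c_\omega f_\omega=0$. Then $\sum_\omega c_\omega=0$, and hence $\sum_jc_{\omega_j}g_j+\eta(c_2-c_1)\mathbf 1_{\rm stop}=0$. Independence gives $c_{\omega_j}=0$ for all $j$, and $c_1=c_2$. ∎

**Proof for Lemma 5.** Let $\nu$ be the conditional belief on the core, with mean $p_\nu\in(0,1)$. Since $f_{\omega_j}\le2f_\nu$, the decoys have total probability at most $0.02$ after any signal. Conditional on the core, the expected value remains $p_\nu$. So all private expectations, and both quotes, lie in $[0,2]$.

Define

$$X=\sum_j\lambda_j(\omega_j-a),\qquad\pi_j=\frac{\lambda_j(\omega_j-a)}X,\qquad\psi(s)=\frac1\eta\left(\frac{\sum_j\pi_jf_{\omega_j}(s)}{f_\nu(s)}-1\right).$$

The ratio $\pi_j/\pi_k$ is within a factor 2 of $\lambda_j/\lambda_k$. Since $\eta\le10^{-4}/n$, the values of $\psi$ at $s_B$, $s_S$, $s_N$ and $s_k$ are within $0.1$ of $2$, $-14$, $0$ and $8\pi_k-6$.

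Define $\alpha$ by $a-p_\nu=X(1+\eta\alpha)$. Because $\nu$ is a cascade belief,

$$\frac{\sum_\omega\mu(\omega)(\omega-a)f_\omega(s)}{\mu(\{0,1,2\})}=(p_\nu-a)f_\nu(s)+X\sum_j\pi_jf_{\omega_j}(s)=X\eta f_\nu(s)\big(\psi(s)-\alpha\big).$$

So signal $s$ buys exactly when $\psi(s)>\alpha$, and (1) becomes

$$\alpha=\sum_s\frac{f_\nu(s)}\kappa\big(\psi(s)-\alpha\big)^+.\tag{6}$$

The term $s_B$ gives $\alpha\ge\psi(s_B)/2\ge0.95$. Thus $s_S$ and $s_N$ do not buy, and $s_k$ can buy only if $\pi_k>0.85$. At most one $k$ qualifies, and for it $\lambda_j\le2\lambda_k$ for all $j$.

If $\alpha\ge1.9$, the right side of (6) would be below 1. So $\alpha<1.9$ and $s_B$ buys. If no $s_k$ buys, then $\alpha=\psi(s_B)/2\le1.05$, which forces $\pi_k<0.9$ for every $k$. But $\lambda_k\ge20\sum_{j\ne k}\lambda_j$ implies $\pi_k\ge10/11$, so in that case $s_k$ buys.

Repeat the definitions with $b$ in place of $a$. Signal $s$ sells exactly when $\psi(s)<\beta$, where $-\beta=\sum_s(f_\nu(s)/\kappa)(\beta-\psi(s))^+$. The term $s_S$ gives $\beta\le-6.95$. Every other signal has $\psi\ge-6.1$, so only $s_S$ can sell. It does sell, because $\beta\ne0$. ∎

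**Proof for Lemma 6.** Put $y_{i+1}=y_i+v_{k_i}$, and let $t_i$ be the active date with pattern $k_i$. Before $\tau$, the expected change of $\log\lambda_j$ under pattern $k$ is $-D_{kj}$. By Lemma 4(ii),

$$\log\lambda_j(t_i)=\log\lambda_j(0)+A_i+L_j(y_i-y_0)\log\rho+Z_j(t_i).\tag{7}$$

Here $A_i$ does not depend on $j$, and $Z_j$ is a martingale with bounded increments, stopped at $\tau$. By Azuma's inequality and a union bound there is $C_1$ such that, with probability at least $1-\varepsilon/2$, we have $|Z_j(t)|\le C_1(t+1)^{0.6}$ for all $j$ and $t$.

We next bound the waits between active dates. A sale multiplies $\lambda_j$ by $1+\eta g_j(s_S)/2$, and these factors are distinct. Along consecutive sales, any two odds are therefore within a factor $20n$ of each other at only boundedly many dates, whatever their initial values. At any date when no two are that close, Lemma 5 gives a nonzero pattern.

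So there is $N$ such that $N$ consecutive sales always bring an active date or $\tau$. This has conditional probability at least $(\eta/3)^N$. The waits thus have uniformly geometric tails. With probability at least $1-\varepsilon/2$ they are all finite and $t_i+1\le C_2(i+1)^{1.1}$ for all $i$, for a suitable $C_2$.

On both events, (7) and the bound $\lambda_j\le2\lambda_{k_i}$ give

$$L_j(y_i)-L_{k_i}(y_i)\le T_i:=C_3(i+1)^{2/3}\quad\text{for all }j.$$

Choose $j$ so that $y_i$ lies in the closure of $\Gamma^j$. Then $L_j(y_i)=\sum_h|\ell_h(y_i)|$, and so $\sigma_h^{k_i}\ell_h(y_i)\ge-T_i/2$ for all $h$. For each $k$, fix a rational point $\bar y^k$ with $\sigma_h^k\ell_h(\bar y^k)\ge1$ for all $h$. Then $y_i+T_i\bar y^{k_i}\in\Gamma^{k_i}$, which is the required distance bound. All the constants are computable and independent of $y_0$. ∎

**Proof for Theorem 2.** Write $\delta=\delta_\mu$ and $e(s)=\delta(s)/f_\mu(s)$. In state $\omega$, a buy has probability

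$$\frac\eta3+(1-\eta)\sum_sf_\omega(s)\big[1-G(a-p-e(s))\big].$$

Since $\sum_s\delta(s)=0$, zero profit reads

$$(a-p)P(\text{buy})=(1-\eta)\sum_s\delta(s)\big[G(a-p)-G(a-p-e(s))\big].\tag{8}$$

Each term on the right is nonnegative and $O(|\delta|^2)$. So a solution exists by continuity, and every solution has $0\le a-p=O(|\delta|^2)$. The bid is symmetric.

(a) As in Lemma 1, $a_t-p_t\to0$. In the limit, (8) gives $\sum_s\delta(s)[G(0)-G(-e(s))]=0$. Since $G'(0)>0$, this forces $\delta=0$. Separation then makes $\mu_\infty$ a point mass, necessarily at the true state.

(b) If the rank $r$ is 1, beliefs never move, so assume $r\ge2$. Put $\langle u,v\rangle_\mu=\sum_su(s)v(s)/f_\mu(s)$ and $k=(1-\eta)G'(0)$. Let $q_B$ and $q_S$ be the probabilities of a buy and a sale when $\delta=0$. Let $\xi$ equal $k/q_B$ after a buy, $-k/q_S$ after a sale, and 0 otherwise. Expanding Bayes' rule gives

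$$\mu'(\omega)=\mu(\omega)\big(1+\xi\langle f_\omega,\delta\rangle_\mu\big)+O(|\delta|^2).$$

The mean moves by $O(|\delta|^2)$. Hence

$$\delta'=(I+\xi M_\mu)\delta+O(|\delta|^2),\qquad M_\mu v=\sum_\omega\mu(\omega)(\omega-p)\langle f_\omega,v\rangle_\mu f_\omega.\tag{9}$$

Every $\delta_\mu$ lies in the space $H$ spanned by the differences $f_\omega-f_{\omega'}$. For a relation $x$, the symmetric matrix $A_x=\sum_\omega x_\omega f_\omega f_\omega^{\top}$ has range inside $H$.

Take $x^0$, $J$ and $c$ from the proof of Proposition 1. If $A_{x^0}u=0$, then $(x^0_\omega\,f_\omega\cdot u)_\omega$ is a relation supported in $J$, and hence a multiple of $x^0$. So $f_\omega\cdot u$ is constant on $J$, which gives $u\perp H$. Thus $A_{x^0}$ has range exactly $H$. The same holds for a nearby relation $x$ with $x_\omega(\omega-c)>0$ for all $\omega$.

Let $\mu^*(\omega)=\gamma x_\omega/(\omega-c)$ be the full-support cascade belief (3). Then $M_{\mu^*}v=\gamma A_x(v/f_{\mu^*})$. This map preserves $H$ and is self-adjoint for $\langle\cdot,\cdot\rangle_{\mu^*}$. It is injective on $H$, because $M_{\mu^*}v=0$ gives $v/f_{\mu^*}\perp H$ and hence $\langle v,v\rangle_{\mu^*}=0$.

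Moving $c$ toward an adjacent state sends $\gamma$ to 0. We may therefore assume that the eigenvalues $m_i\neq0$ on $H$ satisfy $|\xi m_i|<1$ for all three values of $\xi$.

Let $W(\delta)=\sum_i|\delta^i|^{1/2}$, where the $\delta^i$ are coordinates in an eigenbasis. At $\mu^*$ the variable $\xi$ is nonconstant with mean zero, so $E(1+\xi m_i)^{1/2}<1$ for every $i$. The function $W$ is subadditive and homogeneous of degree $1/2$. By (9) and continuity, there are $\vartheta<1$ and a closed ball of full-support beliefs around $\mu^*$ on which

$$E[W(\delta')\mid\text{history}]\le\vartheta W(\delta).$$

Each step moves the belief by $O(|\delta|)=O(W(\delta))$. So the expected total movement until the belief leaves the ball is $O(W(\delta_{\mu_0})/(1-\vartheta))$. This tends to 0 as $\mu_0\to\mu^*$. By Markov's inequality, from every prior close enough to $\mu^*$, the belief stays in the ball forever with probability at least $0.99$. Its limit then has full support. ∎
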